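\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\|(I-P_Y)A\|}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Optimal Range-finder Bounds for Johnson--Lindenstrauss Sketching Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal form of the range-finder bound of Yaniv, Ghysels, Malik, Boateng and Li for general Johnson--Lindenstrauss (JL) sketching operators. For a matrix with $n$ columns and target rank $r$, their theorem assumes a JL failure probability of order $1/\max(25^r,n)$ and gives an error of order $\sqrt n\,\sigma_{r+1}$. We show that for distortion $\eps$ the exact exponential threshold on the failure probability is $((1-\eps)/(1+\eps))^{r/2}$, independently of $n$. Past this threshold, failure probability $e^{-\ell}$ gives a squared spectral error with leading term $\kappa\sum_{j>r}\sigma_j^2/(2\ell)$, where $\kappa$ is the value of an explicit optimization problem over $2\times2$ matrices. No isotropy, independence or moment condition is used. We construct JL operators that attain the same constant $\kappa$. In particular, under the hypotheses of Yaniv et al., with distortion $\eps_0/12$ and fixed $r$, the best possible factor in front of $\sigma_{r+1}$ is asymptotic to $\eps_0\sqrt{n/(2(144-\eps_0^2)\log n)}$.
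\end{abstract}

\section{Introduction}

Randomized algorithms for low-rank and Hierarchically Semi-Separable (HSS) compression multiply a matrix $A$ by a random operator $R\in\R^{n\times d}$ and extract a basis from the sketch $Y=AR$. The quality of this basis is measured by the range-finder error $\err$, where $P_Y$ projects onto the range of $Y$ \cite{hmt}. A library that lets its users supply $R$ needs an error bound that follows from one standard property of $R$.

Yaniv et al.\ \cite{yaniv} gave such a bound as the foundation of their HSS construction. They assume only the distributional JL property: $R$ preserves the length of each fixed vector with high probability. Their theorem requires a failure probability of order $1/\max(25^r,n)$ and bounds the error by about $\sqrt n\,\sigma_{r+1}$. This paper finds out exactly what the JL property guarantees.

Other range-finder analyses assume more about $R$. Sharp results are known for Gaussian and random orthonormal operators \cite{hmt,witten,epperly}, and further distributions are treated in \cite{saibaba}. Isotropic subspace injections are studied in \cite{camano,townsend}, and optimal embedding and injection results for sparse operators appear in \cite{heidary,beretta}. For those particular operators such results can be much stronger than any consequence of the JL property, and we do not improve them.

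The closest general result is due to Cohen, Nelson and Woodruff \cite{cnw}. From a moment version of the JL property, they derive a matrix multiplication bound in terms of stable rank, using nets and a block decomposition. Combined with \cite[Theorem~9.1]{hmt}, it gives the order of magnitude of our upper bound when the moment condition holds and both $\eps$ and $\eps r/\ell$ are below a small constant. Here $\eps$ is the distortion and $e^{-\ell}$ the failure probability. That argument loses constant factors in both $\eps$ and $\ell$. It does not locate the threshold, describe the error near it, or identify the leading constant.

Our contributions are:
\begin{itemize}
\item We prove a range-finder bound for every JL sketching operator whenever $\ell>(r-1)\artanh\eps$. Neither the hypothesis nor the bound involves $n$ (Theorem~\ref{thm:upper}).
\item We construct JL operators showing that the threshold and the leading constant are optimal, for every distortion and every limiting ratio $r/\ell$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:exact}).
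\item We find the asymptotically best factor under the hypotheses of \cite{yaniv} (Corollary~\ref{cor:source}).
\item We characterize, up to absolute constants and for every real matrix, the accuracy that the JL property guarantees (Corollary~\ref{cor:spectrum}).
\end{itemize}

The upper bound tests $R$ on a random plane and afterwards tilts that plane toward a vector in the kernel of $R^T$. Replacing a net by a random test vector is the idea behind the PAC-Bayesian analysis of sample covariance matrices \cite{oliveira,zhivotovskiy}, which uses moment generating functions. We have only a tail probability. We use symmetrization instead, together with a simple case of the Remez inequality of Brudnyi and Ganzburg \cite{brudnyi}.

Section~\ref{sec:prelim} recalls the background and defines $\kappa$. Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:explicit} evaluates $\kappa$ and derives the corollaries, and Section~\ref{sec:conclusion} concludes. Supporting proofs are in the appendix.

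\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the two-norm and $\|\cdot\|_F$ for the Frobenius norm. The singular values of an $m\times n$ matrix $A$ are $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros. For a target rank $r$ we put
\[
\sigma=\sigma_{r+1},\qquad \tau^2=\sum_{j>r}\sigma_j^2 .
\]
The matrices $V_1$ and $V_2$ hold the first $r$ and the last $n-r$ right singular vectors. The letters $c,C$ without subscripts denote positive absolute constants, and $\asymp$ denotes equality up to such constants. For $Y=AR$ with $R$ real, we use the identity
\begin{equation}\label{eq:dual}
\err=\max\{\|A^*y\| : \|y\|\le1,\ R^TA^*y=0\}.
\end{equation}

\subsection{Background on Johnson--Lindenstrauss Sketching}

\begin{definition}[JL sketching operator]
A random matrix $R\in\R^{n\times d}$ is an $(n,d,\delta',\eps)$-JL sketching operator if every $z\in\R^n$ satisfies
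\[
\Pr\big[\,|\|R^Tz\|^2-\|z\|^2|>\eps\|z\|^2\,\big]<\delta'.
\]
\end{definition}

A scaled Gaussian matrix with $d=O(\eps^{-2}\log(2/\delta'))$ columns has this property \cite{dasgupta}. The result that we sharpen is the following.

\begin{theorem}[Theorem 5 in \cite{yaniv}]\label{thm:old}
Let $A\in\C^{m\times n}$, $0<r<\min(m,n)$ and $\eps_0,\delta\in(0,1)$. Let $R$ be an $(n,d,\frac{\delta}{2\max(25^r,n)},\frac{\eps_0}{12})$-JL sketching operator with $d\ge r$. With probability at least $1-\delta$,
\[
\err\le F\sigma_{r+1},\qquad F^2=1+n\,\frac{1+\eps_0}{1-\eps_0}.
\]
\end{theorem}

\subsection{The Constant $\kappa$}

For $r\ge1$, $\ell\ge1$ and $\eps\in(0,1)$ define
\begin{equation}\label{eq:params}
\rho=1-e^{-2\ell/(r-1)},\qquad \theta=\frac{2\eps}{(1+\eps)\rho},\qquad \mu_0=(1+\eps)(1-\theta),
\end{equation}
with $\rho=1$ when $r=1$. Then
\begin{equation}\label{eq:threshold}
\theta<1\iff \ell>(r-1)\artanh\eps\iff e^{-\ell}<\Big(\frac{1-\eps}{1+\eps}\Big)^{(r-1)/2}.
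\end{equation}
Also $\max(1,\frac{r-1}{2\ell})\le1/\rho\le1+\frac{r-1}{2\ell}$, so $\rho\asymp\ell/(r+\ell)$.

Let $\Omega_1=[-1,1]^2$. For $\rho<1$ let
\begin{equation}\label{eq:omega}
\Omega_\rho=\{(a,b):1-a^2\ge(1-\rho)^{1-b^2}\}
=\Big\{(a,b):-\frac{r-1}{2}\log(1-a^2)+\ell b^2\le\ell\Big\}.
\end{equation}
This is a compact convex subset of $[-1,1]^2$ containing $(\pm\sqrt\rho,0)$ and $(0,\pm1)$. For a symmetric $2\times2$ matrix $N$ and real numbers $c_1,c_2$, put
\begin{equation}\label{eq:T}
T(a,b)=\begin{bmatrix}a^2N_{11}+(1-a^2)c_1& ab\,N_{12}\\ ab\,N_{12}& b^2N_{22}+c_2\end{bmatrix}.
\end{equation}
Suppose that $\|T-I\|\le\eps$ on $\Omega_\rho$. Evaluating at $(0,0)$, $(\sqrt\rho,0)$ and $(0,1)$ gives
\begin{equation}\label{eq:basic}
|c_1-1|\le\eps,\qquad |c_2-1|\le\eps,\qquad \mu_0\le N_{11}\le2/\rho,\qquad N_{22}\le2\eps .
\end{equation}

\begin{definition}[The constant $\kappa$]\label{def:kappa}
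Let $\theta<1$. A tuple $(K,\mu,c_1,c_2)$ with $K\ge0$ is \emph{feasible} if the choice
\[
N=\mu\begin{bmatrix}1&-K\\-K&K^2\end{bmatrix}
\]
gives $\|T(a,b)-I\|\le\eps$ for all $(a,b)\in\Omega_\rho$. We let $\kappa=\kappa(\eps,\rho)$ be the largest value of $K^2$ over feasible tuples.
\end{definition}

The tuple $(0,1,1,1)$ is feasible, and the feasible set is compact by \eqref{eq:basic}, so the maximum exists. Proposition~\ref{prop:kappa} below shows that $\kappa\asymp\eps^2(r+\ell)/((1-\theta)\ell)$ for $\eps\le1/2$.

\section{Range-finder Bounds}\label{sec:upper}

This section contains the main result. The parameter $\xi$ is a slack in the distortion. It may be arbitrarily small, at a polynomial cost in the failure probability.

\begin{theorem}[Distributional JL implies the optimal range-finder bound]\label{thm:upper}
Let $A\in\R^{m\times n}$, $1\le r\le n$ and $\eps,\xi,\delta\in(0,1)$. Let $\ell\ge1$ satisfy $\ell>(r-1)\artanh\eps$. If $R$ is an $(n,d,10^{-6}\xi^4e^{-\ell}\delta,(1-\xi)\eps)$-JL sketching operator, then with probability at least $1-\delta$,
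\begin{equation}\label{eq:main}
\err^2\le\sigma^2+\kappa(\eps,\rho)\,W,\qquad W=\frac{\tau^2}{2\ell}+\frac{11\sigma^2}{\xi\eps}.
\end{equation}
\end{theorem}

The proof rests on Lemma~\ref{lem:pairs}, which is stated and proved in Appendix~\ref{app:upper}. That lemma constrains the action of $R$ on every pair consisting of a leading direction and a tail direction, including pairs that depend on $R$.

\begin{proof}
We may assume $\sigma>0$. Otherwise we run the argument with a positive number in place of $\sigma$ and let it decrease to zero. Put $B=(I-V_1V_1^T)A^T$, so that $V_1^TB=0$, $\|B\|\le\sigma$ and $\|B\|_F\le\tau$. We claim that on the event of Lemma~\ref{lem:pairs}, all real vectors $x_1,x_2$ satisfy
\begin{equation}\label{eq:kernel}
R^T(V_1x_1+Bx_2)=0\quad\Longrightarrow\quad\|x_1\|^2\le\kappa W\|x_2\|^2 .
\end{equation}

Write $x_1=\alpha v$ and $x_2=\beta u$ with unit vectors $v,u$ and $\alpha,\beta\ge0$. We may assume $\alpha>0$. Let $Z=[V_1v,\ Bu/\sqrt W]$ and $N=Z^TRR^TZ$. The lemma supplies $c_1,c_2$ with $\|T-I\|\le\eps$ on $\Omega_\rho$. By \eqref{eq:basic} and \eqref{eq:threshold}, $N_{11}\ge\mu_0>0$.

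The hypothesis of \eqref{eq:kernel} gives $N(\alpha,\beta\sqrt W)^T=0$, which forces $\beta>0$. With $K=\alpha/(\beta\sqrt W)$ we obtain $N_{12}=-KN_{11}$ and $N_{22}=K^2N_{11}$. Hence $(K,N_{11},c_1,c_2)$ is feasible and $K^2\le\kappa$. This proves \eqref{eq:kernel}.

Now let $y$ attain the maximum in \eqref{eq:dual}. Then $A^Ty=V_1x_1+By$ with $x_1=V_1^TA^Ty$, and the two terms are orthogonal. By \eqref{eq:kernel},
\[
\err^2=\|x_1\|^2+\|By\|^2\le\kappa W+\sigma^2.\qedhere
\]
\end{proof}

\begin{remark}[Complex matrices]\label{rem:complex}
Let $A\in\C^{m\times n}$ and $2r\le n$. Use $2r$ in place of $r$ in \eqref{eq:params} and in the condition on $\ell$, and keep $\sigma$ and $\tau$ unchanged. Then \eqref{eq:main} holds with $2\kappa$ in place of $\kappa$. It also holds with $\kappa$ itself if $\tau^2$ is replaced by $n\sigma^2$.

To see this, let $V_1\in\R^{n\times2r}$ have orthonormal columns whose span contains the real and imaginary parts of the first $r$ right singular vectors. Then $G=(I-V_1V_1^T)A^*$ has $\|G\|\le\sigma$ and $\|G\|_F\le\tau$. The real and imaginary parts of $A^*y=V_1x_1+Gy$ both lie in the kernel of $R^T$. For the first claim apply \eqref{eq:kernel} to both parts with $B=[\operatorname{Re}G,\,-\operatorname{Im}G]$. Each part of $Gy$ equals $Bx_2$ for some $\|x_2\|\le1$. For the second claim use $B=\sigma(I-V_1V_1^T)$. The two vectors $x_2$ are then the parts of $Gy/\sigma$, and their squared norms sum to at most $1$.
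\end{remark}

\section{Lower Bounds}\label{sec:lower}

We next construct JL operators that exhibit the same threshold and the same constant $\kappa$. The construction applies to every real matrix. Its failure probability differs from that of Theorem~\ref{thm:upper} by a factor $O(\ell/\xi^4)$, which is an additive change of $O(1+\log(\ell/\xi))$ in $\ell$.

\begin{theorem}[Extremal JL sketching operators]\label{thm:lower}
Let $A\in\R^{m\times n}$, $1\le r\le n$, $\eps\in(0,1)$, $\delta\in(0,1]$ and $\ell\ge1$. Put $\delta'=6\ell e^{-\ell}\delta$.
\begin{enumerate}
\item[(a)] If $\ell\le(r-1)\artanh\eps$, there is an $(n,n,\delta',\eps)$-JL sketching operator for which $\err\ge\sigma_r$ with probability at least $\delta$.
\item[(b)] If $\ell>(r-1)\artanh\eps$ and $\tau>0$, there is an $(n,n,\delta',\eps+12\ell\sigma^2/\tau^2)$-JL sketching operator for which, with probability at least $\delta$,
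\[
\err^2\ge\Big(\frac{2\ell}{\kappa(\eps,\rho)\,\tau^2}+\frac1{\sigma_r^2}\Big)^{-1}.
\]
\end{enumerate}
\end{theorem}

In case (a) even a matrix of rank $r$ is not recovered, so no bound in terms of $\sigma$ and $\tau$ is possible.

\begin{proof}
We take $R=I$ with probability $1-\delta$. Otherwise we take $R=M^{1/2}$ for a random positive semidefinite matrix $M$. It suffices to show that $M$ distorts each fixed vector with probability less than $6\ell e^{-\ell}$ and always produces the stated error.

Let $v$ be a uniform unit vector in $\range(V_1)$. Fix $z=sy+th$, where $y\in\range(V_1)$ and $h\in\range(V_2)$ are unit vectors, and put $a=\langle v,y\rangle$. For $r\ge2$, the variable $1-a^2$ has density proportional to $x^{(r-3)/2}(1-x)^{-1/2}$ on $(0,1)$. The second factor is increasing, so this law stochastically dominates the law with density proportional to $x^{(r-3)/2}$. Hence
\begin{equation}\label{eq:cap}
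\Pr[1-a^2<x]\le x^{(r-1)/2}.
\end{equation}

(a) Here $r\ge2$, and we may assume $\sigma_r>0$. Take $M=(1+\eps)(I-vv^T)$. Then $z^TMz/\|z\|^2$ lies between $(1+\eps)(1-a^2)$ and $1+\eps$. By \eqref{eq:cap} and \eqref{eq:threshold}, it is below $1-\eps$ with probability at most $e^{-\ell}$. We have $Mv=0$, and $v=A^Ty_0$ for some $\|y_0\|\le1/\sigma_r$. Now apply \eqref{eq:dual}.

(b) Take a feasible tuple with $K^2=\kappa$. By \eqref{eq:basic}, $\mu,c_1,c_2$ are positive. Let $\zeta$ be $V_2$ times a vector of independent uniform signs, independent of $v$. With $S=A^TA$ we have $\zeta^TS\zeta=\tau^2$ and $\|S\zeta\|^2\le\sigma^2\tau^2$. Put
\begin{gather*}
f=\zeta/\sqrt{2\ell},\qquad \Pi=V_2V_2^T-S\zeta\zeta^T/\tau^2,\\
M=c_1(V_1V_1^T-vv^T)+c_2\Pi^T\Pi+\mu(v-Kf)(v-Kf)^T.
\end{gather*}

We first check the JL property. With $b=\langle f,h\rangle$,
\begin{equation}\label{eq:quad}
z^TMz=(s,t)\,T(a,b)\,(s,t)^T+c_2t^2(\|\Pi h\|^2-1).
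\end{equation}
By \eqref{eq:cap}, the variable $-\frac{r-1}2\log(1-a^2)$, read as $0$ if $r=1$, is stochastically dominated by a standard exponential variable. By Hoeffding's inequality, so is $\ell b^2-\log2$. The two are independent, so
\[
\Pr[(a,b)\notin\Omega_\rho]\le2(1+\ell-\log2)e^{-\ell}.
\]
Hoeffding's inequality also gives $|\langle\zeta,Sh\rangle|\le\sigma^2\sqrt{2\ell}$ except with probability $2e^{-\ell}$. These two probabilities sum to less than $6\ell e^{-\ell}$. Outside the two events we have $\langle\zeta,h\rangle^2\le2\ell$, and therefore
\[
\big|\|\Pi h\|^2-1\big|\le\frac{2|\langle\zeta,h\rangle\langle\zeta,Sh\rangle|}{\tau^2}+\frac{\langle\zeta,h\rangle^2\|S\zeta\|^2}{\tau^4}\le\frac{6\ell\sigma^2}{\tau^2}.
\]
Feasibility, \eqref{eq:quad} and $c_2\le2$ give the stated distortion.

To bound the error, let $\alpha=K\tau/\sqrt{2\ell}$ and $x=\alpha v+S\zeta/\tau$. Each of the three terms of $M$ annihilates $x$. Moreover $x=A^Ty_0$ for $y_0=\alpha(A^T)^\dagger v+A\zeta/\tau$, and $\|y_0\|^2\le\alpha^2/\sigma_r^2+1$. Since $\|x\|\ge\alpha$, equation \eqref{eq:dual} gives $\err^2\ge\alpha^2/(1+\alpha^2/\sigma_r^2)$, as claimed.
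\end{proof}

\begin{remark}[Few columns]
The lower bounds do not depend on having $n$ columns. Let $\eps<1$ denote the distortion of $R$, and multiply $R$ on the right by an independent Gaussian $(n,d,\delta',\xi\eps/2)$-JL operator. The product is an $(n,d,2\delta',(1+\xi)\eps)$-JL operator with $d=O((\xi\eps)^{-2}\log(2/\delta'))$. The range of the sketch can only shrink, so the error does not decrease.
\end{remark}

\section{Explicit Bounds}\label{sec:explicit}

We now evaluate $\kappa$. The following proposition is proved in Appendix~\ref{app:kappa}.

\begin{proposition}[Value of $\kappa$]\label{prop:kappa}
Let $\theta<1$, $g=\max_{\Omega_\rho}a^2b^2$ and $\chi=(1-\theta)/\theta$.
\begin{enumerate}
\item[(a)] We have $\dfrac{\eps^2}{g+\eps}\le\kappa\le\dfrac{\eps^2}{\mu_0^2\,g}$. Here $\rho/4\le g\le\rho$, and $g\sim\rho/4$ as $\rho\to0$.
\item[(b)] If $\rho<1$, then $\dfrac{2\eps}{\mu_0}\Big(1+\chi+\dfrac{\chi}{1-\rho}\Big)^{-1}\le\kappa\le\dfrac{2\eps}{\mu_0}$.
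\item[(c)] $\kappa(\eps,1)=\eps^2/(1-\eps^2)$.
\item[(d)] If $\eps\le1/2$, then $\kappa\asymp\eps^2/(\rho(1-\theta))$.
\item[(e)] $\kappa$ is continuous on $\{(\eps,\rho)\in(0,1)\times(0,1]:\theta<1\}$.
\end{enumerate}
\end{proposition}

Table~\ref{tab:summary} lists the resulting leading term $\kappa\tau^2/(2\ell)$ of the squared error.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||l|}
\hline
Regime ($\eps\le1/2$) & Leading term of the squared error\\
\hline
all $\theta<1$ & $\asymp\eps^2(r+\ell)\,\tau^2/((1-\theta)\ell^2)$\\
$r\ll\ell$, $\eps$ fixed & $\sim\eps^2\tau^2/(2(1-\eps^2)\ell)$\\
$\ell\ll r\ll\ell/\eps$ & $\sim\eps^2r\,\tau^2/\ell^2$\\
$\theta\uparrow1$ & $\sim\eps\tau^2/((1+\eps)(1-\theta)\ell)$\\
$\theta\ge1$ & no bound (Theorem~\ref{thm:lower}(a))\\
\hline
\end{tabular}
\caption{Range-finder guarantees for a general JL sketching operator.}
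\label{tab:summary}
\end{table}

Let $E(A;\eps,\delta',\delta)$ be the infimum of all $t$ such that every $(n,d,\delta',\eps)$-JL sketching operator, with any $d$, satisfies $\err\le t$ with probability at least $1-\delta$. Our two theorems determine $E$ asymptotically for matrices with a long tail and large leading singular values. Such matrices are also the worst case for Gaussian sketching \cite{witten}.

\begin{corollary}[Exact worst-case error]\label{cor:exact}
Fix $\eps,\delta\in(0,1)$. Consider a sequence of real matrices $A$, ranks $r$ and failure probabilities $\delta'=e^{-L}$ with $L\to\infty$. Suppose that $1-e^{-2L/(r-1)}\to\rho>2\eps/(1+\eps)$, that $L\sigma^2=o(\tau^2)$ and that $\tau^2=o(L\sigma_r^2)$. Then
\[
E(A;\eps,\delta',\delta)^2\sim\kappa(\eps,\rho)\,\frac{\tau^2}{2L}.
\]
\end{corollary}

\begin{proof}
Fix a small $\xi$. Apply Theorem~\ref{thm:upper} with $\eps/(1-\xi)$ in place of $\eps$ and $\ell=L+\log(10^{-6}\xi^4\delta)$. The terms containing $\sigma^2$ are $o(\tau^2/L)$. By Proposition~\ref{prop:kappa}(e),
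\[
\limsup\,2LE^2/\tau^2\le\kappa(\eps/(1-\xi),\rho).
\]
Next apply Theorem~\ref{thm:lower}(b) with $(1-\xi)\eps$ in place of $\eps$, with $1$ in place of $\delta$, and with $\ell=L+2\log L$. For large $L$ the operator is $(n,n,\delta',\eps)$-JL, so
\[
\liminf\,2LE^2/\tau^2\ge\kappa((1-\xi)\eps,\rho).
\]
Let $\xi\to0$ and use continuity again.
\end{proof}

We can now return to Theorem~\ref{thm:old}, with its hypotheses unchanged and complex matrices allowed.

\begin{corollary}[Best factor in Theorem~\ref{thm:old}]\label{cor:source}
Let $F_*$ be the infimum of the factors $F$ for which Theorem~\ref{thm:old} holds for all $A$ and $R$, given $n,r,\eps_0,\delta$.
\begin{enumerate}
\item[(a)] If $n\ge C$ and $2r\le n$, then $F_*^2\le1+C\eps_0+C\eps_0^2\,n/(r+\log n)$.
\item[(b)] If $r,\eps_0,\delta$ are fixed and $n\to\infty$, then $F_*^2\sim\dfrac{\eps_0^2}{144-\eps_0^2}\cdot\dfrac{n}{2\log n}$.
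\end{enumerate}
\end{corollary}

\begin{proof}
For the upper bounds we use the second claim of Remark~\ref{rem:complex}.

(a) Let $\Lambda=\log(2\max(25^r,n))$. Take $\xi=1/2$, $\eps=\eps_0/6$ and $\ell=\Lambda-\log(16\cdot10^6)$. For large $n$ we have $\ell\ge\Lambda/2\ge\max(r\log5,\frac12\log n)$. At rank $2r$ this gives $\rho\ge4/5$ and $\theta\le5/12$, so $\kappa\le C\eps^2$. Hence $F_*^2\le1+C\eps^2(n/(2\ell)+22/\eps)$.

(b) Here $L\sim\log n$, and $\rho\to1$ at both ranks $r$ and $2r$. The first half of the proof of Corollary~\ref{cor:exact}, with $\tau^2$ replaced by $n\sigma^2$, gives
\[
F_*^2\le(1+o(1))\,\kappa(\eps_0/12,1)\,\frac{n}{2\log n}.
\]
Corollary~\ref{cor:exact} applied to $A=\diag(nI_r,I_{n-r})$ gives the matching lower bound. Proposition~\ref{prop:kappa}(c) supplies the constant.
\end{proof}

Finally, if absolute constants are ignored, no condition on the spectrum is needed.

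\begin{corollary}[Every spectrum]\label{cor:spectrum}
Let $A$ be real, $0<t<\sigma_1$, $0<\eps\le1/12$, $\ell\ge1$, $\delta\in(0,1)$ and $\delta'=10^{-8}e^{-\ell}\delta$. Put
\[
r=\#\{j:\sigma_j>t\},\qquad D=\sum_j\min(1,\sigma_j^2/t^2).
\]
\begin{enumerate}
\item[(a)] If $(r+\ell)D\le c\,\ell^2/\eps^2$, every $(n,d,\delta',\eps)$-JL sketching operator has $\err\le Ct$ with probability at least $1-\delta$.
\item[(b)] If $(r+\ell)D\ge C\ell^2/\eps^2$, some $(n,n,\delta',\eps)$-JL sketching operator has $\err\ge t/\sqrt2$ with probability at least $\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Note that $\sigma\le t<\sigma_r$ and $\tau^2=(D-r)t^2$.

(a) Use Theorem~\ref{thm:upper} with $\xi=1/2$ and $2\eps$ in place of $\eps$. Since $r\le D$, we have $\eps r/\ell\le\sqrt c$. Thus $\theta\le4\eps/\rho\le4\eps+2\eps r/\ell\le1/2$ for small $c$. Proposition~\ref{prop:kappa}(d) gives $\kappa\asymp\eps^2/\rho$. Hence $\kappa/\eps=O(1)$ and $\kappa\tau^2/\ell=O(\eps^2(r+\ell)Dt^2/\ell^2)=O(t^2)$.

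(b) Use Theorem~\ref{thm:lower} with $\eps/2$ and $30\ell$ in place of $\eps$ and $\ell$. The failure probability is then below $\delta'$. In case (a) of that theorem we are done.

Otherwise $r-1<60\ell/\eps$, so $r+\ell\le62\ell/\eps$ and $D\ge C\ell/(62\eps)$. For large $C$ this gives $\tau^2\ge Dt^2/2$, and the additional distortion $360\ell\sigma^2/\tau^2$ is at most $\eps/2$. Proposition~\ref{prop:kappa}(d) gives $\kappa\tau^2/(60\ell)\ge c\,\eps^2(r+\ell)Dt^2/\ell^2\ge t^2$ for large $C$. The squared error is therefore at least $t^2/2$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

A JL operator with distortion $\eps$ and failure probability $e^{-\ell}$ can be relied on for target ranks up to about $\ell/\artanh\eps$ and no further. Within that range, its worst-case squared error has leading term $\kappa\tau^2/(2\ell)$. Any improvement of the threshold or of this leading term must use properties of the operator beyond the JL condition. We have not optimized the factor $10^{-6}\xi^4$ or the lower-order term in \eqref{eq:main}. For complex matrices we have shown that the constant is sharp only in the setting of Corollary~\ref{cor:source}(b).

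\appendix
\section{Additional Proofs for the Range-finder Bounds}

\subsection{Lemmas for Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The first lemma passes from vectors to planes with almost no loss in distortion.

\begin{lemma}[Planes]\label{lem:plane}
Let $R$ be an $(n,d,\delta',\eps)$-JL sketching operator and let $J\ge3$ be an integer. Fix a subspace of dimension at most two. With probability at least $1-J\delta'$, every $z$ in it satisfies $|\|R^Tz\|^2-\|z\|^2|\le\eps\|z\|^2/\cos(\pi/J)$.
\end{lemma}

\begin{proof}
Only dimension two needs an argument. At the unit vector with angle $\phi$, the quantity $\|R^Tz\|^2-1$ has the form $\alpha+\beta\cos(2\phi-\phi_0)$ with $\beta\ge0$. Its largest absolute value is $|\alpha|+\beta$. Apply the JL property at the angles $\pi j/J$ for $0\le j<J$. For one of them, $2\phi$ is within $\pi/J$ of a maximizer modulo $2\pi$. Hence $(|\alpha|+\beta)\cos(\pi/J)\le|\alpha|+\beta\cos(\pi/J)\le\eps$.
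\end{proof}

The second lemma is the main probabilistic step.

\begin{lemma}[All pairs of directions]\label{lem:pairs}
Let $r,\eps,\xi,\delta,\ell$ and $R$ be as in Theorem~\ref{thm:upper}. Let $V_1\in\R^{n\times r}$ have orthonormal columns. Let $B\in\R^{n\times q}$ satisfy $V_1^TB=0$, $\|B\|\le\sigma$ and $\|B\|_F\le\tau$, where $\sigma>0$, and define $W$ by \eqref{eq:main}. With probability at least $1-\delta$ the following holds. For all unit vectors $v\in\R^r$ and $u\in\R^q$ there are $c_1,c_2$ such that the matrix \eqref{eq:T} with
\[
N=Z^TRR^TZ,\qquad Z=[V_1v,\ Bu/\sqrt W],
\]
satisfies $\|T(a,b)-I\|\le\eps$ for all $(a,b)\in\Omega_\rho$.
\end{lemma}

\begin{proof}
Put $\eta=\xi/11$ and $J=\lfloor9/\sqrt\xi\rfloor\ge8/\sqrt\xi$. Then $\cos(\pi/J)\ge1-\pi^2/(2J^2)\ge1-\eta$. Let $\eps_1=(1-\xi)\eps/(1-\eta)$. Since $(1+\eta)(1-11\eta)\le(1-\eta)(1-9\eta)$,
\begin{equation}\label{eq:slack}
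(1+\eta)\eps_1+\eta\eps\le(1-8\eta)\eps .
\end{equation}
We assume $r\ge2$ and treat $r=1$ at the end.

\emph{Step 1: a random plane.} Let $y$ be uniform on the unit sphere of $\R^r$ and let $h\sim\mathcal N(0,I_q/(2\ell))$, with $y,h,R$ independent. Call $(y,h)$ \emph{bad} if some $z$ in the span of $V_1y$ and $Bh$ has $|\|R^Tz\|^2-\|z\|^2|>\eps_1\|z\|^2$. Apply Lemma~\ref{lem:plane}, Fubini's theorem and Markov's inequality. With probability at least $1-\delta$ over $R$,
\[
\Pr_{y,h}[\text{bad}]\le p:=10^{-6}J\xi^4e^{-\ell}\le0.012\,\eta^3e^{-\ell}.
\]
Fix such an $R$. Only now fix arbitrary unit vectors $v$ and $u$.

\emph{Step 2: fixing the orthogonal components.} Write
\[
y=av+\sqrt{1-a^2}\,y_\perp,\qquad h=bu+h_\perp,
\]
where $y_\perp\perp v$ is a unit vector and $h_\perp\perp u$. The variables $a,b,y_\perp,h_\perp$ are independent, and the last two are symmetric. Given $(y_\perp,h_\perp)$, call $(a,b)$ \emph{exceptional} if at least one of the four choices $(\pm y_\perp,\pm h_\perp)$ produces a bad pair. Averaged over $(y_\perp,h_\perp)$, the exceptional set has probability at most $4p$.

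Since $\mathbb E\|Bh_\perp\|^2\le\tau^2/(2\ell)$, the event
\begin{equation}\label{eq:hperp}
\|Bh_\perp\|^2\le(1+\eta)\tau^2/(2\ell)
\end{equation}
has probability at least $\eta/(1+\eta)$. We can therefore fix $(y_\perp,h_\perp)$ satisfying \eqref{eq:hperp} such that
\begin{equation}\label{eq:exceptional}
\Pr_{a,b}[\text{exceptional}]\le4p(1+\eta)/\eta<\eta^2e^{-\ell}/5 .
\end{equation}

\emph{Step 3: averaging over signs.} Define
\[
\nu=\frac{\|Bu\|^2}{W},\qquad \nu'=\frac{\|Bh_\perp\|^2}{W},\qquad
c_1=\|R^TV_1y_\perp\|^2,\qquad c_2=1-\nu'+\frac{\|R^TBh_\perp\|^2}{W}.
\]
The definition of $W$ and \eqref{eq:hperp} give $\nu\le\eta\eps$ and $\nu+\nu'\le1+\eta$.

Let $(a,b)\in\Omega_\rho$ be non-exceptional, and let $z=sV_1y+tBh/\sqrt W$ with $s^2+t^2=1$. Averaging over the four sign choices removes every cross term that contains $y_\perp$ or $h_\perp$. The average of $\|z\|^2$ is $s^2+t^2(\nu b^2+\nu')\le1+\eta$. The average of $\|R^Tz\|^2-\|z\|^2$ is
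\[
(s,t)\,(T(a,b)-I)\,(s,t)^T-t^2\nu b^2 .
\]
None of the four pairs is bad, so \eqref{eq:slack} yields
\begin{equation}\label{eq:good}
\|T(a,b)-I\|\le(1+\eta)\eps_1+\eta\eps\le(1-8\eta)\eps .
\end{equation}

\emph{Step 4: the exceptional set has small area.} The joint density of $(a,b)$ is
\[
\frac{\Gamma(r/2)}{\sqrt\pi\,\Gamma((r-1)/2)}\,(1-a^2)^{(r-3)/2}\,\sqrt{\ell/\pi}\;e^{-\ell b^2}.
\]
Log-convexity of $\Gamma$ gives $\Gamma(x+\frac12)/\Gamma(x)\ge x/\sqrt{x+1/2}$, so the ratio of Gamma values is at least $\sqrt{r-1}/2$. By \eqref{eq:omega}, the density is then at least $\sqrt{r-1}\,e^{-\ell}/(2\pi)$ on $\Omega_\rho$.

The set $\Omega_\rho$ contains the rhombus with vertices $(\pm\sqrt\rho,0)$ and $(0,\pm1)$. Since $\rho\ge1/(2(r-1))$, its area is at least $2\sqrt\rho\ge\sqrt{2/(r-1)}$. A subset of $\Omega_\rho$ occupying a fraction $\eta^2$ of its area therefore has probability at least $\eta^2e^{-\ell}/5$. By \eqref{eq:exceptional}, every such subset contains a non-exceptional point.

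\emph{Step 5: extension to all of $\Omega_\rho$.} Let $\|T-I\|$ attain its maximum $\lambda$ over $\Omega_\rho$ at $\omega_0$. Choose a unit vector $w$ with $|w^T(T(\omega_0)-I)w|=\lambda$. By convexity, $(1-\eta)\omega_0+\eta\Omega_\rho$ is contained in $\Omega_\rho$. By Step~4 it contains a non-exceptional point $(1-\eta)\omega_0+\eta\omega_1$ with $\omega_1\in\Omega_\rho$. The function
\[
\psi(x)=w^T\big(T((1-x)\omega_0+x\omega_1)-I\big)w
\]
is a polynomial of degree at most two, and $|\psi|\le\lambda$ on $[0,1]$. Markov's inequality for polynomials gives $|\psi'|\le8\lambda$ on $[0,1]$. Hence $|\psi(\eta)|\ge(1-8\eta)\lambda$. Comparing with \eqref{eq:good} gives $\lambda\le\eps$.

\emph{The case $r=1$.} Take $y=v$ and $c_1=N_{11}$, and let $a$ be an auxiliary independent uniform variable on $[-1,1]$. Being exceptional then depends only on $b$. Step~3 gives \eqref{eq:good} for $T(1,b)$. The matrix $T(a,b)$ is a convex combination of the orthogonally similar matrices $T(\pm1,b)$, so \eqref{eq:good} holds for it too. The density of $(a,b)$ is at least $e^{-\ell}/(2\sqrt\pi)$ on $\Omega_1$, which has area $4$. The conclusion of Step~4 follows, and Step~5 is unchanged.
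\end{proof}

\subsection{Proof of Proposition~\ref{prop:kappa}}\label{app:kappa}

Put $U_i^\pm=\eps\mp(T_{ii}-1)$. The condition $\|T-I\|\le\eps$ is equivalent to
\begin{equation}\label{eq:det}
U_1^\pm\ge0,\qquad U_2^\pm\ge0,\qquad U_1^\pm U_2^\pm\ge T_{12}^2\qquad\text{for both signs.}
\end{equation}

(a) On $\Omega_\rho$ we have $a^2\le\rho$, so $g\le\rho$. The point with $b^2=1/2$ and $a^2=1-\sqrt{1-\rho}\ge\rho/2$ shows that $g\ge\rho/4$. The inequality $a^2\le(1-b^2)\log\frac1{1-\rho}$ gives $g\le\frac14\log\frac1{1-\rho}$, so $g\sim\rho/4$ as $\rho\to0$.

For a feasible tuple, $|T_{12}|\le\eps$ gives $\mu K\sqrt g\le\eps$, and $\mu\ge\mu_0$ by \eqref{eq:basic}. This is the upper bound. For the lower bound take $\mu=c_1=c_2=1$ and $K^2=\eps^2/(g+\eps)$. Then $U_1^\pm=\eps$ and $U_2^\pm\ge\eps-K^2\ge0$. Since $\eps(\eps-K^2)=K^2g\ge T_{12}^2$, condition \eqref{eq:det} holds.

(b) The upper bound is contained in \eqref{eq:basic}. For the lower bound let $H=2\eps/(1+\chi+\chi/(1-\rho))$ and take
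\[
\mu=\mu_0,\qquad K^2=H/\mu_0,\qquad c_1=1+\eps,\qquad c_2=1+\eps-(1+\chi)H .
\]
On $\Omega_\rho$ we have $1-a^2\ge(1-\rho)^{1-b^2}\ge(1-\rho)(1+\rho b^2)$, that is, $\rho-a^2\ge\rho(1-\rho)b^2$. Consequently
\[
U_1^+=\frac{2\eps a^2}{\rho},\qquad U_2^+\ge\chi H,\qquad
U_1^-=\frac{2\eps(\rho-a^2)}{\rho}\ge2\eps(1-\rho)b^2,\qquad U_2^-\ge\frac{\chi H}{1-\rho}.
\]
Since $2\eps\chi=\mu_0\rho$, the two products in \eqref{eq:det} are at least $\mu_0Ha^2$ and $\mu_0H\rho b^2$. Both are at least $T_{12}^2=\mu_0Ha^2b^2$.

(c) The upper bound is a form of the Kantorovich--Wielandt inequality. The first row of $T(1,1)-I$ has norm at most $\eps$, so
\[
\mu^2K^2\le\eps^2-(\mu-1)^2=\frac{\eps^2\mu^2-(\mu-1+\eps^2)^2}{1-\eps^2}\le\frac{\eps^2\mu^2}{1-\eps^2}.
\]
For the lower bound take $\mu=c_1=1-\eps^2$, $c_2=1$ and $\mu K^2=\eps^2$. Then $U_1^\pm=\eps(1\pm\eps)$ and $U_2^\pm=\eps(1\mp\eps b^2)$. Both products are at least $\eps^2(1-\eps^2)b^2\ge T_{12}^2$.

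(d) The condition $\theta<1$ implies $\eps\le\rho$. If $\theta\le3/4$, then $\mu_0\asymp1$ and $g\asymp g+\eps\asymp\rho$, so (a) gives the claim. If $\theta\ge3/4$, then $\rho\asymp\eps$, $\rho\le8/9$ and $\chi\le1/3$, so (b) gives the claim.

(e) The sets $\Omega_\rho$ vary continuously in the Hausdorff metric for $\rho\in(0,1]$. Along a convergent sequence of parameters, the optimal tuples are bounded by \eqref{eq:basic}, and every limit point is feasible. Hence $\kappa$ is upper semicontinuous.

For lower semicontinuity it suffices to find tuples with $K^2$ arbitrarily close to $\kappa$ and $\|T-I\|<\eps$ on $\Omega_\rho$. Such tuples remain feasible for nearby parameters. Start from an optimal tuple and put $H=\mu K^2$, which is positive by (a). For $s,t\in(0,1)$ define
\[
(\tilde\mu,\tilde c_1)=(1-t)(\mu,c_1)+t(1,1),\qquad \tilde c_2=c_2+\gamma,\qquad \tilde\mu\tilde K^2=sH,\qquad \gamma=(1-s)H/2 .
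\]
Then $\tilde T_{22}=sT_{22}+(1-s)(c_2+H/2)$. Both $c_2$ and $c_2+H$ lie in $[1-\eps,1+\eps]$, so $\tilde U_2^\pm\ge sU_2^\pm+\gamma$. Also $\tilde U_1^\pm=(1-t)U_1^\pm+t\eps$. Using $U_2^\pm\le2\eps$, we obtain
\[
\tilde U_1^\pm\tilde U_2^\pm\ge(1-t)\Big(s+\frac{\gamma}{2\eps}\Big)T_{12}^2+t\eps\gamma,
\qquad\text{whereas}\qquad
\tilde T_{12}^2=s\,\frac{\tilde\mu}{\mu}\,T_{12}^2 .
\]
For fixed $s$ and small $t$, all inequalities in \eqref{eq:det} are therefore strict. Finally, $\tilde K^2\to\kappa$ as $t\to0$ and $s\to1$. \qed

\end{document}
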